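\documentclass[11pt]{article}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{a4wide}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{obs}{Observation}
\newcommand{\Rset}{\mathbb{R}}
\newcommand{\Zset}{\mathbb{Z}}

\begin{document}

\title{A short proof of strong polynomiality for recoverable robust representatives selection under a continuous budget}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Jackiewicz, Kasperski and Zieli\'nski recently proved that the recoverable robust representatives selection problem under interval continuous budgeted uncertainty is solvable in strongly polynomial time. Their proof classifies the vertices of a linear program case by case. We replace the classification with one determinant expansion, which shows that the coordinates of a vertex have a common denominator of at most $N+1$, where $N$ is the number of items. Once this denominator and one numerator are fixed, a multiple-choice knapsack problem with a small capacity remains. A standard acceleration of the knapsack recursion also recovers the known running time.
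\end{abstract}

\section{Problem statement}

An instance consists of $N$ items, partitioned into nonempty sets $\mathcal{T}_1,\dots,\mathcal{T}_n$ of sizes $m_1,\dots,m_n$. We write $[n]=\{1,\dots,n\}$ and $m=\max_i m_i$. Item $j\in[m_i]$ of $\mathcal{T}_i$ has a first-stage cost $C_{ij}$, and its second-stage cost lies between $\underline{c}_{ij}$ and $\underline{c}_{ij}+\Delta_{ij}$. These data form vectors $\pmb{C},\underline{\pmb{c}},\pmb{\Delta}\in\Rset_+^N$. A solution picks one representative of every set, so it is an element of
\[
\mathbb{X}=\Big\{\pmb{x}\in\{0,1\}^N:\ \sum_{j\in[m_i]}x_{ij}=1,\ i\in[n]\Big\}.
\]
Once the second-stage costs are known, $\pmb{x}$ may be exchanged for any solution in its \emph{neighborhood}
\[
\mathbb{X}(\pmb{x},r)=\{\pmb{y}\in\mathbb{X}:\ \pmb{x}^T\pmb{y}\ge r\},
\]
where $r\in\{0,\dots,n\}$ is part of the input. Passing from $\pmb{x}$ to $\pmb{y}$ adds $n-\pmb{x}^T\pmb{y}$ items and removes equally many. Hence the \emph{element-inclusion} and \emph{element-exclusion} neighborhoods (at most $k$ items added, respectively removed) are obtained with $r=\max\{0,n-k\}$. The \emph{element-symmetric difference} neighborhood (at most $k$ additions and removals together) is obtained with $r=\max\{0,n-\lfloor k/2\rfloor\}$. An algorithm for arbitrary $r$ therefore covers all three.

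For a \emph{budget} $\Gamma\ge0$, the possible second-stage cost vectors form the set
\[
\mathcal{U}(\Gamma)=\{\underline{\pmb{c}}+\pmb{\delta}:\ \pmb{0}\le\pmb{\delta}\le\pmb{\Delta},\ \|\pmb{\delta}\|_1\le\Gamma\}.
\]
The \emph{Recoverable Robust Representatives Selection} problem is
\begin{equation}
\text{RR-RS:}\quad \min_{\pmb{x}\in\mathbb{X}}F(\pmb{x}),\qquad
F(\pmb{x})=\pmb{C}^T\pmb{x}+\max_{\pmb{c}\in\mathcal{U}(\Gamma)}\ \min_{\pmb{y}\in\mathbb{X}(\pmb{x},r)}\pmb{c}^T\pmb{y}.
\label{rrrs}
\end{equation}
Evaluating the max-min term for a fixed $\pmb{x}$ is called the \emph{adversarial problem}.

We now recall the earlier work. Goerigk, Lendl and Wulf~\cite{GLW22} showed that the variant of RR-RS with a discrete budget is NP-hard. For the continuous budget, polynomial algorithms were given by Chassein et al.~\cite{CGKZ18} for the recoverable and two-stage selection problems, and by Goerigk, Henke and Wulf~\cite{GHW26} for two-stage multi-representative selection. These algorithms enumerate the values of the dual variable of the budget constraint, an idea that goes back to Bertsimas and Sim~\cite{BS03}. In particular, a case analysis of basic solutions in~\cite[Lemma~7]{CGKZ18} shows that, for recoverable selection, this variable can be taken to be a ratio of small integers.

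RR-RS itself was solved by Jackiewicz, Kasperski and Zieli\'nski~\cite{JKZ26}, with a strongly polynomial $O(n^5m^3)$ algorithm. Their main step determines the values that the variables can take at a vertex of a linear program for the adversarial problem. It applies the Rank Lemma, counts tight constraints, and solves the resulting linear systems in several cases.

We give a shorter proof of their theorem. The linear program in Section~\ref{seclp} is the one used in~\cite{JKZ26}. So is the plan of the algorithm: fix the dual variable, treat each set greedily, and combine the sets by dynamic programming. What is new is that no description of the vertices is needed. A small common denominator is enough, and it exists because the constraint matrix is totally unimodular apart from one column (Section~\ref{secden}). Bounding denominators by Cramer's rule is a classical technique~\cite{S86}, and nearly totally unimodular matrices have been studied in their own right (see, e.g.,~\cite{A24}). The proof is completed in Section~\ref{secalg} and uses only textbook linear programming. Section~\ref{secfast} serves only to lower the running time.

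\section{Linear program for the adversarial problem}
\label{seclp}

For a fixed $\pmb{x}\in\mathbb{X}$, consider the following program in the $2N+1$ variables $(\pmb{y},\pmb{\alpha},\beta)$:
\begin{align}
\min\quad & \underline{\pmb{c}}^T\pmb{y}+\pmb{\Delta}^T\pmb{\alpha}+\Gamma\beta \label{lp0}\\
\text{s.t.}\quad & \sum_{j\in[m_i]}y_{ij}=1, && i\in[n], \label{lp1}\\
& \pmb{x}^T\pmb{y}\ge r, \label{lp2}\\
& \alpha_{ij}+\beta-y_{ij}\ge0, && i\in[n],\ j\in[m_i], \label{lp3}\\
& \pmb{y}\ge\pmb{0},\quad \pmb{\alpha}\ge\pmb{0},\quad \beta\ge0. \label{lp4}
\end{align}
Let $\pmb{A}$ be the coefficient matrix of \eqref{lp1}--\eqref{lp4}, sign constraints included. Recall that a matrix is \emph{totally unimodular} (TU) if all its minors belong to $\{0,1,-1\}$. Incidence matrices of bipartite multigraphs are TU, and a TU matrix stays TU if we append a row or column that is zero or $\pm$ a unit vector~\cite[Chapter~19]{S86}.

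\begin{obs}
\label{obstu}
Deleting the column of $\beta$ from $\pmb{A}$ leaves a TU matrix.
\end{obs}
\begin{proof}
Take a bipartite multigraph with nodes $\mathcal{T}_1,\dots,\mathcal{T}_n$ on one side and nodes $0,1$ on the other, in which item $j$ of $\mathcal{T}_i$ is an edge from $\mathcal{T}_i$ to $x_{ij}$. The coefficients of $\pmb{y}$ in \eqref{lp1}--\eqref{lp2} form its incidence matrix without the row of node $0$. Now append the rows~\eqref{lp3}, then the columns of $\pmb{\alpha}$, and then the rows~\eqref{lp4}. Each is zero or $\pm$ a unit vector when it is appended.
\end{proof}

\begin{lemma}
\label{lemlp}
The optimal value of \eqref{lp0}--\eqref{lp4} is $F(\pmb{x})-\pmb{C}^T\pmb{x}$.
\end{lemma}
\begin{proof}
Let $P\ni\pmb{x}$ be the polytope of all $\pmb{y}\ge\pmb{0}$ satisfying \eqref{lp1}--\eqref{lp2}. Its matrix is TU and its right-hand side is integral. Hence its vertices are integral, and $P$ is the convex hull of $\mathbb{X}(\pmb{x},r)$. By the minimax theorem for a bilinear function on two polytopes,
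\[
F(\pmb{x})-\pmb{C}^T\pmb{x}
=\max_{\pmb{c}\in\mathcal{U}(\Gamma)}\min_{\pmb{y}\in P}\pmb{c}^T\pmb{y}
=\min_{\pmb{y}\in P}\Big(\underline{\pmb{c}}^T\pmb{y}+\max\big\{\pmb{\delta}^T\pmb{y}:\ \pmb{0}\le\pmb{\delta}\le\pmb{\Delta},\ \pmb{1}^T\pmb{\delta}\le\Gamma\big\}\Big).
\]
By linear programming duality, the last maximum equals the minimum of $\pmb{\Delta}^T\pmb{\alpha}+\Gamma\beta$ over all $\pmb{\alpha}\ge\pmb{0}$ and $\beta\ge0$ satisfying~\eqref{lp3}.
\end{proof}

\section{Denominators in the adversarial problem}
\label{secden}

The next lemma is the only structural fact that the algorithm needs.

\begin{lemma}
\label{lemden}
For every $\pmb{x}\in\mathbb{X}$ there are an optimal solution $\pmb{v}=(\pmb{y},\pmb{\alpha},\beta)$ to \eqref{lp0}--\eqref{lp4} and an integer $q\in[N+1]$ such that $q\pmb{v}$ is integral and $q\beta\le 2n$.
\end{lemma}
\begin{proof}
The program has a finite optimum and nonnegative variables, so it has an optimal vertex~$\pmb{v}$. This vertex solves a system $\pmb{B}\pmb{v}=\pmb{h}$, where $\pmb{B}$ consists of $2N+1$ linearly independent rows of $\pmb{A}$ and $\pmb{h}$ of their right-hand sides. Put $q=|\det\pmb{B}|\ge1$.

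Let $\pmb{B}[\pmb{u}]$ denote $\pmb{B}$ with the column of $\beta$ replaced by a vector $\pmb{u}$. By Observation~\ref{obstu}, all cofactors of this column belong to $\{0,1,-1\}$, so expanding along it gives
\[
|\det\pmb{B}[\pmb{u}]|\le\|\pmb{u}\|_1 .
\]
The column of $\beta$ itself is a $0/1$ vector with at most $N+1$ ones, so $q\le N+1$. By Cramer's rule, $q\pmb{v}$ is integral and $q\beta=|\det\pmb{B}[\pmb{h}]|\le\|\pmb{h}\|_1\le n+r\le 2n$.
\end{proof}

\section{Strongly polynomial algorithm for RR-RS}
\label{secalg}

The algorithm tries all values of $q$ and $b=q\beta$ allowed by Lemma~\ref{lemden}, that is, all pairs in
\[
\mathcal{Q}=[N+1]\times\{0,\dots,2n\}.
\]
For $(q,b)\in\mathcal{Q}$, let $w_{ij}(z)=\underline{c}_{ij}z+\Delta_{ij}\max\{0,z-b\}$ and consider the following problem, in which $\pmb{z}$ stands for $q\pmb{y}$:
\begin{align}
V(q,b)=\min\quad & \Gamma b+q\,\pmb{C}^T\pmb{x}+\sum_{i\in[n]}\sum_{j\in[m_i]}w_{ij}(z_{ij}) \label{ip0}\\
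\text{s.t.}\quad & \sum_{j\in[m_i]}z_{ij}=q,\qquad i\in[n], \label{ip1}\\
& \pmb{x}^T\pmb{z}\ge rq, \label{ip2}\\
& \pmb{x}\in\mathbb{X},\quad \pmb{z}\in\Zset_{\ge0}^N. \label{ip3}
\end{align}
It is feasible, since we may take $\pmb{z}=q\pmb{x}$.

\begin{lemma}
\label{lemred}
Let $(q,b)$ minimize $V(q,b)/q$ over $\mathcal{Q}$, and let $(\pmb{x},\pmb{z})$ be optimal in \eqref{ip0}--\eqref{ip3} for this pair. Then $\pmb{x}$ is an optimal solution to RR-RS and $F(\pmb{x})=V(q,b)/q$.
\end{lemma}
\begin{proof}
The values $y_{ij}=z_{ij}/q$, $\alpha_{ij}=\max\{0,z_{ij}-b\}/q$ and $\beta=b/q$ satisfy \eqref{lp1}--\eqref{lp4}. Hence $F(\pmb{x})\le V(q,b)/q$ by Lemma~\ref{lemlp}.

Now let $\pmb{x}^*$ minimize $F$. Take $(\pmb{y}^*,\pmb{\alpha}^*,\beta^*)$ and $q^*$ from Lemma~\ref{lemden} applied to $\pmb{x}^*$, and put $b^*=q^*\beta^*$ and $\pmb{z}^*=q^*\pmb{y}^*$. Then $(q^*,b^*)\in\mathcal{Q}$, and $(\pmb{x}^*,\pmb{z}^*)$ satisfies \eqref{ip1}--\eqref{ip3} for this pair. Since $\max\{0,z^*_{ij}-b^*\}\le q^*\alpha^*_{ij}$, its objective value is at most $q^*F(\pmb{x}^*)$ by Lemma~\ref{lemlp}. Thus
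\[
F(\pmb{x})\le V(q,b)/q\le V(q^*,b^*)/q^*\le F(\pmb{x}^*)\le F(\pmb{x}).\qedhere
\]
\end{proof}

\begin{lemma}
\label{lemdp}
For each $(q,b)\in\mathcal{Q}$, problem \eqref{ip0}--\eqref{ip3} can be solved in $O(nN^3)$ time.
\end{lemma}
\begin{proof}
In each set $\mathcal{T}_i$ we must choose a representative $p$ and buy $q$ units. Item $j$ sells its first $b$ units at price $\underline{c}_{ij}$ and all further units at price $\underline{c}_{ij}+\Delta_{ij}$. Suppose that exactly $t$ units are bought from items other than $p$, where $t\in\{0,\dots,q\}$ (only $t=0$ is allowed if $m_i=1$). The prices of each item are nondecreasing, so it is feasible and optimal to buy the $t$ cheapest units that these items offer. Let $g_{ip}(t)$ be their total price. The least contribution of $\mathcal{T}_i$ to~\eqref{ip0} is then
\begin{equation}
d_{ip}(t)=qC_{ip}+w_{ip}(q-t)+g_{ip}(t). \label{dcost}
\end{equation}
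After the $2m_i$ prices in $\mathcal{T}_i$ are sorted, one scan gives $g_{ip}(t)$ for all $t$ in $O(m_i+q)$ time. All values~\eqref{dcost} are therefore found in $O(N^2)$ time.

It remains to choose a pair $(p_i,t_i)$ for each $i$ so as to minimize $\sum_i d_{ip_i}(t_i)$ subject to~\eqref{ip2}, which now reads $\sum_i t_i\le K$ with $K=(n-r)q$. This is a multiple-choice knapsack problem, and we use the usual recursion (see, e.g.,~\cite{KPP04}). For $s\in\{0,\dots,K\}$, let $D_i(s)$ be the least cost of choices in the first $i$ sets with $t_1+\dots+t_i\le s$. Then $D_0(s)=0$ and
\begin{equation}
D_i(s)=\min_{p\in[m_i]}\ \min_{t\le s}\ \{D_{i-1}(s-t)+d_{ip}(t)\}, \label{rec}
\end{equation}
where $t$ ranges over its allowed values. We have $V(q,b)=\Gamma b+D_n(K)$, and backtracking gives an optimal solution. The recursion examines at most $N(q+1)(K+1)=O(nN^3)$ terms.
\end{proof}

Since $|\mathcal{Q}|=O(nN)$, Lemmas~\ref{lemred} and~\ref{lemdp} solve RR-RS with $O(n^2N^4)$ arithmetic operations and comparisons. Every cost computed is a linear combination of the input numbers with integer coefficients of magnitude $O(N)$, possibly divided by $q$. For rational input, all numbers therefore have polynomial encoding length. As $r$ was arbitrary, this establishes the main result of~\cite{JKZ26}.

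\begin{theorem}
\label{thmmain}
RR-RS is solvable in strongly polynomial time for each of the element-inclusion, element-exclusion and element-symmetric difference neighborhoods.
\end{theorem}

\section{A faster implementation of the algorithm}
\label{secfast}

A known device for knapsack recursions saves a factor of $N$. Let $a_0,\dots,a_K$ be arbitrary numbers and let $d_0,\dots,d_q$ be a \emph{convex} sequence, that is, one with nondecreasing differences $d_{t+1}-d_t$. Then all the values
\[
\min\{a_{s-t}+d_t:\ 0\le t\le\min\{q,s\}\},\qquad s=0,\dots,K,
\]
can be computed with $O(K+q)$ additions and comparisons by the matrix searching algorithm of Aggarwal et al.~\cite{AKMSW87}. Up to a change of signs, this is~\cite[Lemma~3.2]{AT19}.

The sequence $d_{ip}$ in~\eqref{dcost} is convex, because $w_{ip}$ is convex and the differences of $g_{ip}$ are prices in nondecreasing order. For fixed $i$ and $p$, the inner minimum in~\eqref{rec} is thus found for all $s$ in $O(K+q)=O(nN)$ time. Backtracking evaluates~\eqref{rec} for one $s$ per set, which takes $O(Nq)$ time in total. Each pair in $\mathcal{Q}$ now costs $O(nN^2)$, and the whole algorithm runs in $O(n^2N^3)$ time. Since $N\le nm$, this is within the $O(n^5m^3)$ bound of~\cite{JKZ26}.

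The algorithm also handles $\Delta_{ij}=\infty$, because replacing such a value with $\Gamma$ does not change $\mathcal{U}(\Gamma)$. For the special case in which all deviations are infinite, a separate bound of $O(n^5\min_i m_i)$ is given in~\cite{JKZ26}. That bound is not part of Theorem~\ref{thmmain}, and we do not reprove it.

\end{document}
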